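\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{\textbf{A}\hspace{-2pt}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Time-Uniform Rates for Learning Latent Variable Models\\ with Jarzynski-adjusted Langevin Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the finite-particle error of JALA-EM, the sequential Monte Carlo method for maximum marginal likelihood estimation of Cuin, Carbone and Akyildiz. Under a Polyak-\L ojasiewicz condition, their analysis gives an error floor of order $1/N$ for $N$ particles. It assumes bounded gradients and time-uniform moments of the weights, and it does not account for resampling or for the feedback of the particles on the parameter. We analyse the interacting algorithm, with adaptive resampling, for smooth dissipative potentials. With parameter step-size $\gamma$ and a fixed Langevin step-size, the expected optimality gap after $k$ iterations is at most $(1-\gamma\mu)^k\delta_0+C(\gamma/N+1/N^2)$. Nothing is assumed about the weights, and the posterior may be multimodal. With decreasing step-sizes, accuracy $\varepsilon$ requires $\mathcal O(\varepsilon^{-1/2})$ particles and $\mathcal O(\varepsilon^{-1})$ gradient evaluations. An explicit model shows that both terms of the error floor are attained.
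\end{abstract}

\section{Introduction}

A latent variable model explains data $y$ through an unobserved $x\in\R^{d_x}$ and a joint density $p_\theta(x,y)$, with $\theta\in\R^{d_\theta}$. Writing $U(\theta,x)=-\log p_\theta(x,y)$, maximum marginal likelihood estimation (MMLE) asks for a minimiser of
\[
V(\theta)=-\log\int e^{-U(\theta,x)}\md x .
\]
The classical tool is the EM algorithm \citep{dempster}, whose E-step must usually be simulated. Unadjusted Langevin chains are a convenient choice \citep{debortoli,gruffaz}. Particle gradient descent (PGD) \citep{kuntz,caprio} and the interacting particle Langevin algorithm (IPLA) \citep{ipla} replace the chain by a cloud of particles; see \citet{zhang} and \citet{sharrock} for recent extensions. At a fixed Langevin step-size, unadjusted dynamics carry a bias that more particles do not remove.

Sequential Monte Carlo (SMC) methods correct the particles by weights \citep{ddj,crucinio}. Building on \citet{carbone}, \citet{cuin25} proposed JALA-EM, which attaches Jarzynski weights to unadjusted Langevin particles. With $V_\star=\inf V$, their main theorem states, for a smooth $V$ satisfying the Polyak-\L ojasiewicz (P\L) inequality with constant $\mu$, that
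\begin{equation}\label{eq:old}
\E[V(\theta_k)-V_\star]\le(1-\gamma\mu/2)^k\delta_0+\mathcal O(\gamma/N)+\mathcal O(1/N),\qquad \delta_0=V(\theta_0)-V_\star .
\end{equation}
This leaves three issues. First, the weights are assumed to have a second moment bounded uniformly in time. Second, $\nabla_\theta U$ is assumed bounded, which together with the P\L{} inequality forces $V$ to be constant (Remark~\ref{rem:vacuous}). Third, the proof treats the particles as independent, although they interact through $\theta_k$ and through resampling. The subsequent work of \citet{cuin26} proves convergence of the infinite-particle recursion and leaves the interacting system open.

To our knowledge, general SMC theory does not close this gap. The results of \citet{beskos} on adaptive SMC concern a fixed horizon. On non-compact spaces, \citet{whiteley} treats prescribed targets, and \citet{dgj} obtain time-uniform $N^{-1/2}$ bounds for time-homogeneous models whose weight function is bounded above. In JALA-EM the weights are unbounded and the particles choose the targets. For the related problem of recursive particle maximum likelihood, \citet{tadic} give asymptotic bounds under strong mixing.

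\medskip\noindent\textbf{Contributions.} We resolve the three issues and improve the rate in \eqref{eq:old}. The algorithm is recalled in Section~\ref{sec:alg}.
\begin{itemize}
\item In Section~\ref{sec:grad}, we show that the gradient error is $\mathcal O(N^{-1/2})$ in $L^4$, uniformly in time. This holds for stochastic gradient descent (SGD) and for every optimiser with bounded increments.
\item In Section~\ref{sec:main}, we prove our main result, which lowers the error floor to $\mathcal O(\gamma/N+1/N^2)$ and allows decreasing step-sizes.
\item In Section~\ref{sec:lower}, we give a matching lower bound.
\end{itemize}

\section{The JALA-EM particle system}\label{sec:alg}

Let $\pi_\theta=e^{V(\theta)-U(\theta,\cdot)}$ be the posterior and $M_\theta(x,x')=\mathcal N(x';x-h\nabla_xU(\theta,x),2hI)$ the unadjusted Langevin kernel. Define
\[
G_{\theta,\theta'}(x,x')=\frac{\pi_{\theta'}(x')M_{\theta'}(x',x)}{\pi_\theta(x)M_\theta(x,x')} .
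\]
This is the incremental Jarzynski weight of \citet{cuin25} multiplied by $e^{V(\theta')-V(\theta)}$. That factor is common to all particles, so Algorithm~\ref{alg} never has to compute it.

\begin{algorithm}[h]
\caption{JALA-EM \citep{cuin25}}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta_0$ and $\tau\in(0,1]$. Draw $X_0^1,\dots,X_0^N$ independently from $\pi_{\theta_0}$ and set $w_0^i=1/N$.
\For{$k=0,1,\dots$}
\State Compute $g_k=\sum_iw_k^i\nabla_\theta U(\theta_k,X_k^i)$ and obtain $\theta_{k+1}$ from the optimiser.
\State Set $\hat X^i=X_k^i-h\nabla_xU(\theta_k,X_k^i)+\sqrt{2h}\,\xi^i$, with fresh independent $\xi^i\sim\mathcal N(0,I)$.
\State Set $\hat w^i\propto w_k^i\,G_{\theta_k,\theta_{k+1}}(X_k^i,\hat X^i)$, with $\sum_i\hat w^i=1$.
\State If $1/\sum_i(\hat w^i)^2<\tau N$, resample. Otherwise set $(X_{k+1}^i,w_{k+1}^i)=(\hat X^i,\hat w^i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

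To resample means to draw $X_{k+1}^1,\dots,X_{k+1}^N$ conditionally independently, from laws whose average puts mass $\hat w^i$ on $\hat X^i$, and to reset the weights to $1/N$. Multinomial, residual and stratified resampling have this form. Our results also allow resampling at every step. In either case, $\sum_i(w_k^i)^2\le1/(\tau N)$ for all $k$.

\section{Time-uniform bounds for JALA-EM}\label{sec:theory}

Our assumptions concern the model alone.

\begin{assumption}\label{A1}
The gradient of $U$ in $(\theta,x)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{A2}
There are $m>0$, $b\ge0$, $\kappa\ge L/m$ and a $\kappa$-Lipschitz map $\bar x:\R^{d_\theta}\to\R^{d_x}$ such that
$\langle\nabla_xU(\theta,x),x-\bar x(\theta)\rangle\ge m|x-\bar x(\theta)|^2-b$ for all $(\theta,x)$.
\end{assumption}
\begin{assumption}\label{A3}
We have $V_\star>-\infty$ and, for some $\mu>0$, $|\nabla V(\theta)|^2\ge2\mu(V(\theta)-V_\star)$ for all $\theta$.
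\end{assumption}

Under A\ref{A1}, condition A\ref{A2} holds if $U$ is uniformly strongly convex in $x$, with $\bar x$ the posterior mode. Thus every smooth, jointly strongly convex $U$ satisfies all three assumptions. Taking $b>0$ allows multimodal posteriors. Under A\ref{A3}, let $L_V\ge\mu$ be any constant such that
\begin{equation}\label{eq:descent}
V(\theta')\le V(\theta)+\langle\nabla V(\theta),\theta'-\theta\rangle+\tfrac{L_V}{2}|\theta'-\theta|^2\quad\text{for all }\theta,\theta'.
\end{equation}
This inequality holds with the Lipschitz constant of $\nabla V$, and also with $L$ by Jensen's inequality. It implies $|\nabla V|^2\le2L_V(V-V_\star)$.

\begin{remark}\label{rem:vacuous}
Unbounded gradients must be allowed. Suppose that $\nabla V$ is Lipschitz, A\ref{A3} holds and $\nabla_\theta U$ is bounded. Then $\nabla V=\pi_\theta(\nabla_\theta U)$ is bounded, and so is $V-V_\star$. Along the flow $\dot\theta=\nabla V(\theta)$, however, $V(\theta_t)-V_\star\ge e^{2\mu t}(V(\theta_0)-V_\star)$. Hence $V\equiv V_\star$.
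\end{remark}

Throughout, $c_0>0$ is a sufficiently small universal constant. We fix
\begin{equation}\label{eq:steps}
0<h\le\frac{c_0}{\kappa^2L},\qquad\text{and under A\ref{A3} we put}\quad\bar\gamma=\frac{c_0h}{\kappa^2}\sqrt{\frac{\mu}{L_V}} .
\end{equation}
For SGD we take deterministic step-sizes with
\begin{equation}\label{eq:schedule}
0<\gamma_{k+1}\le\gamma_k\le\frac1{4L_V},\qquad\gamma_k-\gamma_{k+1}\le\frac{\mu\gamma_k^2}{2},
\end{equation}
a threshold $B>\sqrt{2L_V\delta_0}$, and the update
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\tilde\gamma_kg_k,\qquad
\tilde\gamma_k=\begin{cases}\gamma_k,&|g_k|\le B,\\ \min\{\gamma_k,\bar\gamma\},&|g_k|>B.\end{cases}
\end{equation}
If $\gamma_0\le\bar\gamma$, this is plain SGD. For larger step-sizes it includes a safeguard, which we show is rarely used. The letter $C$ denotes constants that may depend on the constants in the assumptions, the dimensions, $L_V$, $h$, $\tau$, $\delta_0$ and $B$. They never depend on $k$, $N$ or $(\gamma_k)$.

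\subsection{The error of the particle gradient}\label{sec:grad}

\begin{proposition}\label{prop:grad}
Assume A\ref{A1}, A\ref{A2} and \eqref{eq:steps}. Suppose that either
\begin{itemize}
\item[(i)] A\ref{A3} holds and the optimiser is \eqref{eq:schedule}--\eqref{eq:sgd}, or
\item[(ii)] $\theta_{k+1}$ is any function of the past with $|\theta_{k+1}-\theta_k|\le B$, for some constant $B$.
\end{itemize}
Then $\sup_{k\ge0}\E|g_k-\nabla V(\theta_k)|^4\le C/N^2$ for all $N\ge1$.
\end{proposition}

The proof is in Appendix~\ref{app:grad}. Case (ii) needs no P\L{} inequality, and covers any optimiser whose updates are clipped or normalised.

\subsection{Convergence of the marginal likelihood}\label{sec:main}

Inserting Proposition~\ref{prop:grad} in a generic analysis of biased SGD would give the floor $1/N$ of \eqref{eq:old}. However, the leading part of the gradient error averages out over the iterations, which yields a better rate.

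\begin{theorem}\label{thm:main}
Assume A\ref{A1}--A\ref{A3} and run Algorithm~\ref{alg} with \eqref{eq:steps}--\eqref{eq:sgd}. Then, for all $N\ge1$ and $k\ge0$,
\[
\E[V(\theta_k)-V_\star]\le\delta_0\prod_{j<k}(1-\gamma_j\mu)+C\Big(\frac{\gamma_k}{N}+\frac1{N^2}\Big).
\]
Moreover, $\Prob(|g_k|>B)\le C/N^2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first term is the bound obtained by \citet{cuin26} with exact gradients. By the last assertion, even when $\gamma_0>\bar\gamma$, the first $k$ iterates agree with those of plain SGD with probability at least $1-Ck/N^2$. If $V$ is $\mu$-strongly convex with minimiser $\theta_\star$, then $\E|\theta_k-\theta_\star|^2$ satisfies the same bound multiplied by $2/\mu$.

\begin{remark}
The schedule $\gamma_k=2/(\mu(k+k_0))$ with $k_0=8L_V/\mu$ satisfies \eqref{eq:schedule} and gives
\[
\E[V(\theta_k)-V_\star]\le\delta_0\Big(\frac{k_0}{k+k_0}\Big)^2+C\Big(\frac1{(k+k_0)N}+\frac1{N^2}\Big).
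\]
Accuracy $\varepsilon$ is therefore reached with $k$ and $N$ of order $\varepsilon^{-1/2}$, and with $h$ independent of $\varepsilon$. The bound \eqref{eq:old} asks for order $\varepsilon^{-1}$ particles, whatever the step-size.
\end{remark}

\section{A matching lower bound}\label{sec:lower}

Take $d_\theta=d_x=1$ and
\begin{equation}\label{eq:example}
U(\theta,x)=\tfrac12(\theta^2+x^2)+H(x)\sin\theta,\qquad H(x)=\tfrac1{10}(\cos x-e^{-1/2}).
\end{equation}
Then A\ref{A1} and A\ref{A2} hold, with $\bar x=0$. Since $|H|\le1/5$,
\[
V''(\theta)=1-\pi_\theta(H)\sin\theta-\mathrm{Var}_{\pi_\theta}(H)\cos^2\theta\in[1/2,2].
\]
So A\ref{A3} holds as well. The minimiser is $\theta_\star=0$, because $H$ has mean zero under $\mathcal N(0,1)$.

\begin{theorem}\label{thm:lower}
Run Algorithm~\ref{alg} on \eqref{eq:example} from $\theta_0=0$, with plain SGD of constant step-size $\gamma$ and multinomial resampling at every step. For every sufficiently small $h$ there are $c,\gamma_*,N_*>0$ such that, for $0<\gamma\le\gamma_*$ and $N\ge N_*$,
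\[
\limsup_{k\to\infty}\E[V(\theta_k)-V_\star]\ge c\Big(\frac\gamma N+\frac1{N^2}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusions}

The error floor of JALA-EM is at most of order $\gamma/N+1/N^2$, uniformly in time, and this order cannot be improved in general. The required stability of the weights follows from smoothness, dissipativity and the resampling rule.

\medskip\noindent\textbf{Limitations and future work.} The restrictions \eqref{eq:steps} do not involve the dimension, but we do not track $C$. Our proof can make it exponentially large in $d_x$ and in negative powers of $h$. Systematic resampling, used in the experiments of \citet{cuin25}, is not covered, since its draws are not conditionally independent. We do not know whether the safeguard is needed when $\gamma_0>\bar\gamma$.

\appendix

\section{Comparison with earlier analyses}

The table lists the resources that each bound requires for squared parameter error $\varepsilon$ in the strongly convex case. Cost is counted in gradient evaluations. For PGD and IPLA, $\gamma$ is also the Langevin step-size, and the bounds are those of \citet{caprio} and \citet{ipla}.

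\begin{center}
\begin{tabular}{lccc}
\toprule
& Error floor & Particles & Cost\\
\midrule
PGD, IPLA & $\gamma+1/N$ & $\varepsilon^{-1}$ & $\varepsilon^{-2}\log\varepsilon^{-1}$\\
JALA-EM, bound \eqref{eq:old} & $1/N$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}\log\varepsilon^{-1}$\\
JALA-EM, Theorem~\ref{thm:main} & $\gamma/N+1/N^2$ & $\varepsilon^{-1/2}$ & $\varepsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

Several of our tools come from earlier work. The telescoping of local errors is classical \citep{delmoral}. Multiplicative drift conditions for SMC appear in \citet{whiteley}, and \citet{dgj} control random normalisers by keeping a fraction of the particles in a compact set. The Poisson equation is a standard device in stochastic approximation \citep{bmp,karimi}, which \citet{tadic} apply to an $N$-particle chain. We solve it for the one-particle weighted kernel, so that its solution does not depend on $N$.

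Two features of JALA-EM let us handle the feedback. The weighted kernel factors through a smoothing operator that does not involve the next parameter (Lemma~\ref{lem:kernel}). It also forgets its initial condition along every parameter path with bounded increments (Lemma~\ref{lem:forget}). We can therefore argue along the realised path.

\section{Proofs}

We write $\|\cdot\|_p$ for the $L^p(\Prob)$ norm and treat vector-valued test functions componentwise. Set
\[
a=2^{-15}m,\quad\alpha=\frac{mh}8,\quad r_\theta(x)=|x-\bar x(\theta)|,\quad W_\theta=e^{ar_\theta^2},\quad|f|_{t,\theta}=\sup_x\frac{|f(x)|}{W_\theta(x)^t}.
\]
The weighted kernel is $Q_{\theta,\theta'}(x,x')=M_\theta(x,x')G_{\theta,\theta'}(x,x')$, and $Q_\theta=Q_{\theta,\theta}$. It satisfies
\begin{equation}\label{eq:reverse}
\pi_\theta(x)Q_{\theta,\theta'}(x,x')=\pi_{\theta'}(x')M_{\theta'}(x',x),\qquad\text{hence}\qquad\pi_\theta Q_{\theta,\theta'}=\pi_{\theta'} .
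\end{equation}

\subsection{Estimates on the kernels}

In this subsection $\Delta=|\theta'-\theta|$, $r=r_\theta(x)$ and $s=|x'-x|$. Assumptions A\ref{A1} and A\ref{A2} imply $m\le L$. Applying A\ref{A2} on the sphere $r=1$ gives $|\nabla_xU(\theta,\bar x(\theta))|\le L+b$. Integration along rays then gives $mr^2/4-C\le U(\theta,x)-U(\theta,\bar x(\theta))\le Lr^2+C$. In particular, Fisher's identity $\nabla V=\pi_\theta(\nabla_\theta U)$ holds by dominated convergence. With $H_\theta=\nabla_\theta U(\theta,\cdot)-\nabla V(\theta)=-\nabla_\theta\log\pi_\theta$, we obtain
\begin{equation}\label{eq:basic}
|\nabla_xU(\theta,x)|\le Lr+C,\qquad|H_\theta(x)|\le Lr+C,\qquad C^{-1}e^{-Lr^2}\le\pi_\theta(x)\le Ce^{-mr^2/4}.
\end{equation}
Differentiating $\pi_\theta$ along a segment shows that, for $\Delta$ bounded by a constant,
\begin{equation}\label{eq:pilip}
|\pi_{\theta'}(f)-\pi_\theta(f)|\le C\Delta|f|_{2,\theta}.
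\end{equation}
Taking $f=H_\theta$ and using A\ref{A1}, we see that $\nabla V$ is $C$-Lipschitz and $|H_{\theta'}-H_\theta|\le C\Delta$.

\begin{lemma}\label{lem:onestep}
There is a universal $c_1$ such that the following holds with $\lambda=c_1\kappa^2/h$. Let $x'=x-h\nabla_xU(\theta,x)+\sqrt{2h}\,\xi$ with $\xi\sim\mathcal N(0,I)$. For all $\theta,\theta',x$ and $1\le t\le256$,
\begin{align}
32\,|\log G_{\theta,\theta'}(x,x')|&\le\alpha ar^2+|\xi|^2/8+\lambda\Delta^2+C,\label{eq:weight}\\
\E\big[e^{|\xi|^2/4}W_{\theta'}(x')^t\big]&\le Ce^{\lambda\Delta^2}W_\theta(x)^{t(1-4\alpha)},\label{eq:drift}\\
Q_{\theta,\theta'}W_{\theta'}^t&\le Ce^{2\lambda\Delta^2}W_\theta^{t(1-3\alpha)}.\label{eq:Qdrift}
\end{align}
\end{lemma}

\begin{proof}
Put $v=\nabla_xU(\theta,x)$ and $v'=\nabla_xU(\theta',x')$. Expanding the Gaussian densities gives
\begin{align*}
\log G={}&\log\frac{\pi_{\theta'}(x')}{\pi_\theta(x')}+\big[U(\theta,x)-U(\theta,x')+\langle v,x'-x\rangle\big]\\
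&+\tfrac12\langle x'-x,v'-v\rangle+\tfrac h4(|v|^2-|v'|^2).
\end{align*}
In absolute value, the first term is at most $\Delta(L(r+s+\kappa\Delta)+C)$ by \eqref{eq:basic}, and the second is at most $Ls^2/2$. We also have $|v'-v|\le L(s+\Delta)$, $s\le h|v|+\sqrt{2h}|\xi|$ and $hL\le1$. Hence, for a universal $c_2$,
\[
|\log G|\le c_2\big(L^3h^2r^2+Lh|\xi|^2+L\kappa\Delta^2+L\Delta r\big)+C .
\]
Now $\alpha a=2^{-18}m^2h$, while $L^3h^2\le c_0m^2h$, $Lh\le c_0$ and $L\kappa\le\kappa^2/h$. Also $L\Delta r\le\epsilon m^2hr^2+\kappa^2\Delta^2/(\epsilon h)$ for every $\epsilon>0$. Small universal choices of $\epsilon$ and $c_0$ give \eqref{eq:weight}, with a constant $c_1\ge1$ that is unaffected by any further decrease of $c_0$.

Next let $y=x-\bar x(\theta)-hv$. By A\ref{A2}, \eqref{eq:basic} and $h\le m/(4L^2)$, we have $|y|^2\le(1-3mh/2)r^2+C$. Young's inequality gives
\begin{align}
r_{\theta'}(x')^2&\le(1+mh/2)|y+\sqrt{2h}\,\xi|^2+3\kappa^2\Delta^2/(mh)\notag\\
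&\le(1-mh)r^2+\langle z,\xi\rangle+3h|\xi|^2+3\kappa^2\Delta^2/(mh)+C,\label{eq:radius}
\end{align}
where $z=(2+mh)\sqrt{2h}\,y$ satisfies $|z|^2\le18hr^2+C$. Since $at\le m/128$, we have $3ath\le1/8$, and
\[
\E e^{at\langle z,\xi\rangle+3|\xi|^2/8}=2^{d_x}e^{2a^2t^2|z|^2}\le Ce^{atmhr^2/2}.
\]
This proves \eqref{eq:drift}. Combining \eqref{eq:weight} and \eqref{eq:drift} gives \eqref{eq:Qdrift}.
\end{proof}

In the next three lemmas $\bar\Delta\ge1$ is fixed, and constants may depend on it. Let $\phi$ be the $\mathcal N(0,hI)$ density and define
\[
K_\theta(x,x')=\frac{\pi_\theta(x')}{\pi_\theta(x)}\phi(x-x'),\qquad
R_{\theta,\theta'}(x,x')=\frac{\pi_{\theta'}(x')}{\pi_\theta(x)}\phi\big(x-x'+h\nabla_xU(\theta',x')\big).
\]
By Gaussian convolution, $Q_{\theta,\theta'}=K_\theta R_{\theta,\theta'}$. Moreover $\pi_\theta K_\theta=\pi_\theta$.

\begin{lemma}\label{lem:kernel}
Let $\Delta\le\bar\Delta$ and $1\le t\le7$, and suppose that $|f|_{t,\theta}\le1$ or $|f|_{t,\theta'}\le1$. Then
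\begin{gather*}
|K_\theta f|_{t+1,\theta}+|R_{\theta,\theta'}f|_{t+1,\theta}\le C,\\
|(R_{\theta,\theta'}-R_{\theta,\theta})f|_{t+1,\theta}+|(Q_{\theta'}-Q_\theta)f|_{t+1,\theta}\le C\Delta .
\end{gather*}
Furthermore, $K_\theta(x,x')W_\theta(x')^7\le CW_\theta(x)^8$.
\end{lemma}

\begin{proof}
Each kernel has the form
\[
J(x,x')=\frac{\pi_{\theta_1}(x')}{\pi_{\theta_2}(x)}\,\mathcal N\big(x;x'-\iota h\nabla_xU(\theta_1,x'),\varsigma hI\big),
\]
with $\iota\in\{0,1\}$, $\varsigma\in\{1,2\}$ and $\theta_1,\theta_2$ on the segment $[\theta,\theta']$. By \eqref{eq:basic}, the logarithm of the ratio is at most $Lrs+Ls^2/2+C(1+r+s)$. The Gaussian exponent is at most $-s^2/(4h)+s(L(r+s)+C)/2$. Finally, $\log|f(x')|\le at(r+s)^2+C(1+r+s)$, where $at\le L$. Adding these bounds gives
\begin{align*}
\log|J(x,x')f(x')|&\le atr^2-\frac{s^2}{4h}+4Lrs+2Ls^2+C(1+r+s)\\
&\le(at+64hL^2)r^2-\frac{s^2}{8h}+C(1+r+s).
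\end{align*}
For small $c_0$ we have $64hL^2\le a/2$, so that
\[
(1+r+s)J(x,x')|f(x')|\le CW_\theta(x)^{t+1}e^{-s^2/(16h)}.
\]
This gives the last claim and, after integration in $x'$, the first. It also gives the second, since $\log J$ is Lipschitz in $(\theta_1,\theta_2)$ with constant $C(1+r+s)$.
\end{proof}

For a sequence $(\theta_j)$ we abbreviate $\pi_j=\pi_{\theta_j}$, and similarly $W_j$, $r_j$, $M_j$, $K_j$ and $|\cdot|_{t,j}$. We write $Q_j=Q_{\theta_j,\theta_{j+1}}$, $R_j=R_{\theta_j,\theta_{j+1}}$ and $Q_{j:k}=Q_j\cdots Q_{k-1}$, with $Q_{k:k}$ the identity.

\begin{lemma}\label{lem:forget}
There is $\rho\in(0,1)$ such that, for every sequence $\theta_j,\dots,\theta_k$ with increments at most $\bar\Delta$ and every $1\le t\le5$:
\begin{itemize}
\item[(i)] $|Q_{j:k}f|_{t,j}\le C|f|_{t,k}$;
\item[(ii)] $|Q_{j:k}f|_{t,j}\le C\rho^{k-j}|f|_{t,k}$ if $\pi_k(f)=0$;
\item[(iii)] for each $R$ there is a constant $c_R>0$ such that $Q_{j:k}1\ge c_R$ on $\{r_j\le R\}$.
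\end{itemize}
\end{lemma}

\begin{proof}
We use Theorem~1.3 of \citet{hm}, which states the following. Suppose a Markov kernel $P$ and a function $F\ge0$ satisfy $PF\le qF+b'$ with $q\in(0,1)$. Suppose also that $P(y,\cdot)\ge\epsilon\varpi$ on $\{F\le R'\}$, for a probability $\varpi$, some $\epsilon>0$ and some $R'>2b'/(1-q)$. Then there are $\beta>0$ and $\rho\in(0,1)$, depending only on $(q,b',R',\epsilon)$, such that $P$ contracts signed measures $\sigma$ of mass zero by the factor $\rho$ in the norm $\int(1+\beta F)\md|\sigma|$.

View $M_{l+1}$ as a kernel from coordinates centred at $\bar x(\theta_{l+1})$ to coordinates centred at $\bar x(\theta_l)$. By \eqref{eq:radius}, it satisfies the drift condition with $F(y)=|y|^2$, $q=1-mh$ and $b'=C$. Its mean is bounded on each ball, so the minorisation holds with $\varpi$ uniform on the unit ball. All constants are independent of $l$, so the contraction applies to products of these kernels.

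Let $|f|_{t,k}\le1$, $\pi_k(f)=0$ and $\psi_l=Q_{l:k}f$. By \eqref{eq:reverse}, $\pi_l\psi_l$ is the density of the measure $(f\pi_k)M_k\cdots M_{l+1}$. Therefore $\pi_l(|\psi_l|)\le C\rho^{k-l}$. Since $M_{l+1}$ has a bounded density, \eqref{eq:basic} gives, for $l<k$,
\[
|\psi_l(x)|\le C\pi_{l+1}(|\psi_{l+1}|)/\pi_l(x)\le C_R\,\rho^{k-l}\qquad\text{on }\{r_l\le R\}.
\]
By \eqref{eq:Qdrift}, we can fix $R$ so that $Q_lW_{l+1}^t\le\rho W_l^t$ on $\{r_l>R\}$. Thus
\[
|\psi_l|_{t,l}\le\max\{\rho|\psi_{l+1}|_{t,l+1},\,C_R\,\rho^{k-l}\},
\]
and backward induction proves (ii). The same argument with $1$ in place of $\rho$ proves (i).

For (iii), let $j<k$. By the drift condition, the probability $\pi_kM_k\cdots M_{j+2}$ gives mass at least $1/2$ to $\{r_{j+1}\le C\}$. After one more Gaussian step, its density $\pi_jQ_{j:k}1$ is bounded below on $\{r_j\le R\}$. Since $\pi_j\le C$, the claim follows.
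\end{proof}

\begin{lemma}\label{lem:poisson}
The function $u_\theta=\sum_{n\ge0}Q_\theta^nH_\theta$ satisfies $u_\theta-Q_\theta u_\theta=H_\theta$, $\pi_\theta(u_\theta)=0$ and $|u_\theta|_{1,\theta}\le C$. If $\Delta\le\bar\Delta$, then
\[
|u_{\theta'}-u_\theta|_{2,\theta}+|R_{\theta,\theta'}u_{\theta'}-R_{\theta,\theta}u_\theta|_{3,\theta}\le C\Delta .
\]
\end{lemma}

\begin{proof}
The first assertions follow from Lemma~\ref{lem:forget}(ii) for a constant sequence. Next, $|u_{\theta'}|_{2,\theta}\le C$, and
\[
F:=(I-Q_\theta)(u_{\theta'}-u_\theta)=H_{\theta'}-H_\theta+(Q_{\theta'}-Q_\theta)u_{\theta'} .
\]
The first expression shows that $\pi_\theta(F)=0$. The second and Lemma~\ref{lem:kernel} show that $|F|_{2,\theta}\le C\Delta$. By Lemma~\ref{lem:forget}(ii),
\[
u_{\theta'}-u_\theta=(\pi_\theta-\pi_{\theta'})(u_{\theta'})+\sum_{n\ge0}Q_\theta^nF ,
\]
so $|u_{\theta'}-u_\theta|_{2,\theta}\le C\Delta$ by \eqref{eq:pilip}. The remaining bound follows from Lemma~\ref{lem:kernel}.
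\end{proof}

\subsection{Stability of the particle system}

We now work under the hypotheses of Proposition~\ref{prop:grad}. Let $\cF_k$ be generated by the algorithm up to $(X_k^i,w_k^i)_i$, with $\cF_{-1}$ trivial. Note that $\theta_{k+1}$ is $\cF_k$-measurable. Put
\[
\eta_k(f)=\sum_iw_k^if(X_k^i),\qquad e_k=g_k-\nabla V(\theta_k)=\eta_k(H_{\theta_k}),\qquad\Delta_k=|\theta_{k+1}-\theta_k|.
\]
Within iteration $k$ we write $w_i=w_k^i$, $G_i=G_{\theta_k,\theta_{k+1}}(X_k^i,\hat X^i)$, $\hat W_i=W_{k+1}(\hat X^i)$ and $\hat\eta(f)=\sum_i\hat w^if(\hat X^i)$. With $\nu_k=\sum_iw_iG_i$, the local errors are the signed measures
\begin{equation}\label{eq:local}
\cE_0=\eta_0-\pi_0,\qquad\cE_{k+1}=\nu_k\eta_{k+1}-\eta_kQ_k .
\end{equation}

\begin{lemma}\label{lem:opt}
There are a constant $A$, deterministic $\beta_k\in(0,1]$ and adapted variables $Y_k\ge1$, with $Y_0\le C$, such that
\[
e^{3\lambda\Delta_k^2}\le C(\eta_k(W_k)+Y_k)^\alpha,\qquad Y_{k+1}\le(1-\beta_k)Y_k+\beta_kA\,\eta_k(W_k).
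\]
\end{lemma}

\begin{proof}
In case (ii), take $Y_k=\beta_k=A=1$. In case (i), let $\delta_k=V(\theta_k)-V_\star$ and $Y_k=\exp(a\mu\delta_k/L^2)$. From \eqref{eq:descent} and A\ref{A3}, and from \eqref{eq:basic} and Jensen's inequality,
\begin{equation}\label{eq:crude}
\delta_{k+1}\le(1-\tilde\gamma_k\mu)\delta_k+\tfrac12\tilde\gamma_k|e_k|^2,\qquad|e_k|^2\le\frac{2L^2}a\log\eta_k(W_k)+C .
\end{equation}
Convexity of the exponential gives $Y_{k+1}\le(1-\tilde\gamma_k\mu)Y_k+C\tilde\gamma_k\mu\,\eta_k(W_k)$. Set $\beta_k=\min\{1,4L_V\bar\gamma\}\gamma_k\mu$. Then $\beta_k\le\tilde\gamma_k\mu\le\gamma_k\mu\le C\beta_k$, which gives the second claim. Also $\Delta_k\le\bar\gamma|g_k|+C$, so
\[
\Delta_k^2\le4\bar\gamma^2(2L_V\delta_k+|e_k|^2)+C\le\frac{8\bar\gamma^2L^2L_V}{a\mu}\log\big(Y_k\,\eta_k(W_k)\big)+C .
\]
After multiplication by $3\lambda$, the coefficient of the logarithm is at most $24\cdot2^{15}c_1c_0^2mh$. This is at most $\alpha/2$ for small $c_0$, which gives the first claim.
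\end{proof}

\begin{lemma}\label{lem:stable}
Let $\Lambda_k=\eta_k(W_k^5)$. For all $k\ge0$ and $N\ge1$:
\begin{itemize}
\item[(i)] $\|\Lambda_k\|_{32}+\|\nu_k\|_{32}+\|1/\nu_k\|_{32}\le C$.
\item[(ii)] If $f$ is an $\cF_{k-1}$-measurable function with $|f|_{8,k}\le1$, then $\E[\cE_k(f)\mid\cF_{k-1}]=0$ and $\|\cE_k(f)\|_{16}\le CN^{-1/2}$.
\item[(iii)] There are a constant $\bar\Delta\ge1$ and events $\Omega_k$ with $\Prob(\Omega_k^c)\le CN^{-4}$ on which $\Lambda_k\le C$ and $\Delta_k\le\bar\Delta$. For SGD, $\Delta_k\le C\gamma_k$ on $\Omega_k$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following fact twice; it is immediate by induction. If $x_0\le2z$, $y_0\le2Az$ and
\begin{equation}\label{eq:gain}
x_{k+1}\le\frac{x_k+y_k}{2+2A}+z,\qquad y_{k+1}\le(1-\beta_k)y_k+\beta_kAx_k,
\end{equation}
then $x_k\le2z$ and $y_k\le2Az$ for all $k$.

(i) Let $\bar G_i=e^{|\log G_i|}$ and $\bar\nu=\prod_j\bar G_j^{w_j}$, so that $\bar\nu\ge\max\{1,1/\nu_k\}$. By \eqref{eq:weight} and the inequality of arithmetic and geometric means,
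\[
(\bar G_i\bar\nu)^{32}\le Ce^{2\lambda\Delta_k^2}\,\eta_k(W_k)^\alpha\,W_k(X_k^i)^\alpha\exp\Big(\frac{|\xi^i|^2}4+\sum_{j\ne i}\frac{w_j|\xi^j|^2}8\Big).
\]
The factor involving $j\ne i$ is conditionally independent of $\xi^i$, and has conditional mean at most $C$ by Jensen's inequality. Hence \eqref{eq:drift} and Lemma~\ref{lem:opt} give, for $1\le t\le256$,
\begin{equation}\label{eq:one}
\E\big[(\bar G_i\bar\nu)^{32}\hat W_i^t\mid\cF_k\big]\le C(\eta_k(W_k)+Y_k)^{2\alpha}W_k(X_k^i)^{t(1-3\alpha)}.
\end{equation}
Define
\[
S_k=\sum_i(w_i+Nw_i^2)W_k(X_k^i)^{256},\qquad\hat S_k=\sum_i(w_i+Nw_i^2)(\bar G_i\bar\nu)^{32}\hat W_i^{256}.
\]
We have $\hat w^i\le w_i\bar G_i\bar\nu$. If resampling occurs, the mean of $S_{k+1}$ over the resampling step is $2\sum_i\hat w^i\hat W_i^{256}$. Therefore $\E[S_{k+1}\mid\cF_k]\le2\E[\hat S_k\mid\cF_k]$. The coefficients $w_i+Nw_i^2$ sum to at most $1+1/\tau$, so \eqref{eq:one} and Jensen's inequality give
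\[
2\E[\hat S_k\mid\cF_k]\le C(S_k+Y_k)^{1-\alpha},\qquad\E[\Lambda_{k+1}\mid\cF_k]\le C(\Lambda_k+Y_k)^{1-\alpha}.
\]
For this $C$, choose $z$ such that $Cx^{1-\alpha}\le x/(2+2A)+z$ for all $x\ge0$, and such that $\E S_0\le2z$ and $Y_0\le2Az$. Then \eqref{eq:gain} applies to $(\E S_k,\E Y_k)$, and
\begin{equation}\label{eq:moment}
\sup_k\E[S_k+\hat S_k+Y_k]\le C .
\end{equation}
Claim (i) follows, since $\Lambda_k^{32}\le S_k$ and $\nu_k^{\pm32}\le\hat S_k$.

(ii) For $\cE_0$ this is the Marcinkiewicz--Zygmund inequality. For the later errors, write
\begin{equation}\label{eq:split}
\cE_{k+1}(f)=\sum_iw_i\big(G_if(\hat X^i)-Q_kf(X_k^i)\big)+\nu_k(\eta_{k+1}-\hat\eta)(f).
\end{equation}
Given $\cF_k$, the first term is a sum of independent centred variables. By symmetrisation, Khintchine's inequality and $\sum_iw_i^2\le1/(\tau N)$, its sixteenth moment is at most
\[
C\,\E\Big(\sum_iw_i^2G_i^2\hat W_i^{16}\Big)^8\le CN^{-8}\,\E\sum_iNw_i^2G_i^{16}\hat W_i^{128}\le CN^{-8}\E\hat S_k .
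\]
The second term vanishes if there is no resampling. Otherwise it is a sum of independent centred variables given the state before resampling, and its conditional sixteenth moment is at most
\[
CN^{-8}\nu_k^{15}\sum_iw_iG_i\hat W_i^{128}\le CN^{-8}\sum_iw_i\big(G_i^{30}+G_i^2\hat W_i^{256}\big)\le CN^{-8}\hat S_k .
\]
Now apply \eqref{eq:moment}.

(iii) Let $\tilde\nu=\eta_kQ_k1=\E[\nu_k\mid\cF_k]$, so that $\nu_k=\tilde\nu+\cE_{k+1}(1)$. By \eqref{eq:local},
\[
\Lambda_{k+1}=\frac{\eta_kQ_kW_{k+1}^5}{\tilde\nu}+\frac{\cE_{k+1}(W_{k+1}^5)-\Lambda_{k+1}\cE_{k+1}(1)}{\tilde\nu}.
\]
The first term is $\cF_k$-measurable. Since $\|1/\tilde\nu\|_{32}\le\|1/\nu_k\|_{32}$, the second has $L^8$ norm at most $CN^{-1/2}$ by (i), (ii) and H\"older's inequality. Thus $\omega_k=\Lambda_{k+1}-\E[\Lambda_{k+1}\mid\cF_k]$ satisfies $\|\omega_k\|_8\le CN^{-1/2}$. Put $\Lambda_k'=(\Lambda_k-2z)_+$ and $Y_k'=(Y_k-2Az)_+$. Then
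\[
\Lambda_{k+1}'\le\frac{\Lambda_k'+Y_k'}{2+2A}+|\omega_k|,\qquad Y_{k+1}'\le(1-\beta_k)Y_k'+\beta_kA\Lambda_k' .
\]
Also $\Lambda_0'\le|\cE_0(W_0^5)|$ and $Y_0'=0$. Applying \eqref{eq:gain} to the $L^8$ norms, with $CN^{-1/2}$ in place of $z$, gives $\|\Lambda_k'+Y_k'\|_8\le CN^{-1/2}$. Take $\Omega_k=\{\Lambda_k'+Y_k'\le1\}$. On this event $\Lambda_k$ and $Y_k$ are bounded, and hence so is $\Delta_k$ by Lemma~\ref{lem:opt}. For SGD, $\delta_k$ and $|e_k|$ are bounded there too, and hence so is $|g_k|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

Let $D_k=\eta_k-\pi_k$, and define
\[
T_k=\sup_{|f|_{4,k}\le1}|D_k(K_kf)|,\qquad\Xi_k=|\cE_k(1)|+\int W_k(x')^6\,\big|\cE_k\big(K_k(\cdot,x')\big)\big|\,\md x'.
\]
Substitute $x'=\bar x(\theta_k)+y$ in the integral. For fixed $y$, the function $W_k(x')^7K_k(\cdot,x')$ is $\cF_{k-1}$-measurable, and its $|\cdot|_{8,k}$ norm is at most $C$ by Lemma~\ref{lem:kernel}. Since $e^{-a|y|^2}$ is integrable, Minkowski's inequality and Lemma~\ref{lem:stable}(ii) give $\|\Xi_k\|_{16}\le CN^{-1/2}$. Note that $|\cE_k(K_kf)|\le\Xi_k|f|_{6,k}$ holds simultaneously for all $f$, including functions that depend on the future of the algorithm.

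Fix an outcome in $\Omega_k$, and let $J$ be the smallest index for which $\Omega_J,\dots,\Omega_k$ all occur. Lemmas~\ref{lem:kernel} and~\ref{lem:forget} apply to the realised sequence $\theta_J,\dots,\theta_k$. For $|f|_{4,k}\le1$ and $J\le j\le k$, set
\[
\psi_j=Q_{j:k}\big(K_kf-\pi_k(f)\big),\qquad q_j=Q_{j:k}1,\qquad y_j=\eta_j(\psi_j)/\eta_j(q_j).
\]
Then $y_k=D_k(K_kf)$, $|\psi_j|_{5,j}\le C\rho^{k-j}$ and $|q_j|_{5,j}\le C$. As $\Lambda_j\le C$, the measure $\eta_j$ has at least half of its mass in $\{r_j\le C\}$. Lemma~\ref{lem:forget}(iii) gives $\eta_j(q_j)\ge1/C$, and so $|y_j|\le C\rho^{k-j}$.

For $j<k$ we have $\psi_j=K_jR_j\psi_{j+1}$ and $q_j=K_jR_jq_{j+1}$. Lemma~\ref{lem:kernel} therefore gives
\[
|\cE_j(\psi_j)|\le C\rho^{k-j}\Xi_j,\qquad|\cE_j(q_j)|\le C\Xi_j .
\]
For $j=k$ these bounds follow from the definition of $\Xi_k$. By \eqref{eq:local},
\[
(y_{j+1}-y_j)\,\eta_j(q_j)=\cE_{j+1}(\psi_{j+1})-y_{j+1}\cE_{j+1}(q_{j+1}),
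\]
so $|y_{j+1}-y_j|\le C\rho^{k-j-1}\Xi_{j+1}$. It remains to bound $y_J$. If $J\ge1$, then $\Omega_{J-1}$ fails and $|y_J|\le C\rho^{k-J}\one_{\Omega_{J-1}^c}$. If $J=0$, then $\pi_0(\psi_0)=0$ by \eqref{eq:reverse}, and $|y_0|\le C|\cE_0(\psi_0)|\le C\rho^k\Xi_0$. Summing and taking the supremum over $f$, we obtain
\begin{equation}\label{eq:T}
T_k\one_{\Omega_k}\le C\sum_{j=0}^k\rho^{k-j}\big(\Xi_j+\one_{\Omega_j^c}\big),\qquad\text{hence}\qquad\|T_k\one_{\Omega_k}\|_8\le CN^{-1/2}.
\end{equation}

Finally, \eqref{eq:reverse} and \eqref{eq:local} give the identities
\begin{equation}\label{eq:expand}
\begin{aligned}
\nu_k-1&=D_k(Q_k1)+\cE_{k+1}(1),\\
D_{k+1}(f)&=D_k(Q_kf)+\cE_{k+1}(f)-(\nu_k-1)\eta_{k+1}(f).
\end{aligned}
\end{equation}
Let $f$ be $\cF_k$-measurable with $|f|_{3,k+1}\le1$. On $\Omega_k$, Lemma~\ref{lem:kernel} gives $|D_k(Q_kf)|+|D_k(Q_k1)|\le CT_k$. By \eqref{eq:T} and Lemma~\ref{lem:stable}, first $\|(\nu_k-1)\one_{\Omega_k}\|_8$ and then $\|D_{k+1}(f)\one_{\Omega_k}\|_4$ are at most $CN^{-1/2}$. On $\Omega_k^c$ we use H\"older's inequality, since $\nu_k$ and $D_{k+1}(f)$ are bounded in $L^8$ and $\Prob(\Omega_k^c)^{1/8}\le CN^{-1/2}$. As $D_0=\cE_0$, we conclude that, for all $k\ge0$,
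\begin{equation}\label{eq:track}
\|\nu_k-1\|_4+\|D_k(f)\|_4\le CN^{-1/2}\quad\text{if $f$ is $\cF_{k-1}$-measurable and }|f|_{3,k}\le1 .
\end{equation}
Since $e_k=D_k(H_{\theta_k})$ and $|H_{\theta_k}|_{1,k}\le C$, the proposition follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{The safeguard.} By \eqref{eq:crude},
\[
(\delta_{k+1}-\delta_0)_+\le(1-\beta_k)(\delta_k-\delta_0)_++C\beta_k|e_k|^2 .
\]
Proposition~\ref{prop:grad} then gives $\|(\delta_k-\delta_0)_+\|_2\le C/N$. Hence $|g_k|\le\sqrt{2L_V\delta_0}+Z_k$, where $Z_k=\sqrt{2L_V(\delta_k-\delta_0)_+}+|e_k|$ satisfies $\|Z_k\|_4\le CN^{-1/2}$. On $\{|g_k|>B\}$ we have $Z_k>B-\sqrt{2L_V\delta_0}>0$, and so $|g_k|\le CZ_k^2$. It follows that
\begin{equation}\label{eq:guard}
\Prob(|g_k|>B)\le C/N^2,\qquad\|g_k\one_{\{|g_k|>B\}}\|_2\le C/N .
\end{equation}

\noindent\textbf{Decomposition of the gradient error.} Let $p_k=\eta_k(u_{\theta_k})=D_k(u_{\theta_k})$ and $\zeta_{k+1}=\cE_{k+1}(u_{\theta_{k+1}})$. Both have $L^4$ norm at most $CN^{-1/2}$, and $\E[\zeta_{k+1}\mid\cF_k]=0$. The Poisson equation gives $D_k(Q_{\theta_k}u_{\theta_k})=p_k-e_k$. Taking $f=u_{\theta_{k+1}}$ in \eqref{eq:expand}, we find
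\begin{equation}\label{eq:decomp}
e_k=p_k-p_{k+1}+\zeta_{k+1}-(\nu_k-1)p_{k+1}+\ell_k,
\end{equation}
where $\ell_k=D_k(Q_ku_{\theta_{k+1}}-Q_{\theta_k}u_{\theta_k})$. On $\Omega_k$, Lemma~\ref{lem:poisson} gives $|\ell_k|\le C\Delta_kT_k\le C\gamma_kT_k$. All other terms of \eqref{eq:decomp} are bounded in $L^8$ by Lemma~\ref{lem:stable}, so $\|\ell_k\one_{\Omega_k^c}\|_2\le C\Prob(\Omega_k^c)^{3/8}$. Therefore
\begin{equation}\label{eq:ell}
\|\ell_k\|_2\le C(\gamma_kN^{-1/2}+N^{-3/2}).
\end{equation}
The shifted iterate $\vartheta_k=\theta_k-\gamma_kp_k$ absorbs the telescoping part of \eqref{eq:decomp}. It satisfies
\begin{equation}\label{eq:shift}
\vartheta_{k+1}=\vartheta_k-\gamma_k\big(\nabla V(\vartheta_k)+\zeta_{k+1}+\varrho_k\big),
\end{equation}
where
\[
\varrho_k=-(\nu_k-1)p_{k+1}+\ell_k+\nabla V(\theta_k)-\nabla V(\vartheta_k)-\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)p_{k+1}-\Big(1-\frac{\tilde\gamma_k}{\gamma_k}\Big)g_k .
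\]
We bound these terms by \eqref{eq:track}, \eqref{eq:ell}, the Lipschitz continuity of $\nabla V$, \eqref{eq:schedule} and \eqref{eq:guard}, respectively. This gives $\|\varrho_k\|_2\le C(N^{-1}+\gamma_kN^{-1/2})$.

\medskip\noindent\textbf{Descent.} Put $F_k=\E[V(\vartheta_k)-V_\star]$ and $\mathcal R_k=\gamma_k/N+1/N^2$. Apply \eqref{eq:descent} to \eqref{eq:shift}. Since $\vartheta_k$ is $\cF_k$-measurable, the term $\langle\nabla V(\vartheta_k),\zeta_{k+1}\rangle$ has mean zero. Young's inequality and A\ref{A3} give
\begin{align*}
F_{k+1}&\le F_k-\gamma_k\big(1-\tfrac18-L_V\gamma_k\big)\E|\nabla V(\vartheta_k)|^2+2\gamma_k\E|\varrho_k|^2+L_V\gamma_k^2\E|\zeta_{k+1}+\varrho_k|^2\\
&\le\big(1-\tfrac54\gamma_k\mu\big)F_k+C\gamma_k\mathcal R_k .
\end{align*}
As $\E p_0=0$, \eqref{eq:descent} also gives $F_0\le\delta_0+C\mathcal R_0$. By \eqref{eq:schedule}, $\mathcal R_{k+1}\ge(1-\gamma_k\mu/2)\mathcal R_k$. Induction therefore yields
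\[
F_k\le\delta_0\prod_{j<k}\big(1-\tfrac54\gamma_j\mu\big)+C'\mathcal R_k,\qquad C'=C\max\{1,4/(3\mu)\}.
\]
To return to $\theta_k$, use \eqref{eq:descent}, $|\nabla V|^2\le2L_V(V-V_\star)$ and Young's inequality:
\[
V(\theta_k)-V_\star\le\big(1+\tfrac14\gamma_k\mu\big)(V(\vartheta_k)-V_\star)+C\gamma_k|p_k|^2 .
\]
For $k\ge1$ we have $(1+\frac14\gamma_k\mu)(1-\frac54\gamma_{k-1}\mu)\le1-\gamma_{k-1}\mu$, so taking expectations proves the bound. The case $k=0$ is trivial.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $h$ as in \eqref{eq:steps}, with $\mu=1/2$ and $L_V=2$, and let $\gamma\le\bar\gamma$. Here $W_\theta$ does not depend on $\theta$, so we write $|f|_t$. Let $\pi=\mathcal N(0,1)$, and let $M$, $G$, $Q$ and $u$ denote the objects at $\theta=\theta'=0$, where $H_\theta=H$. The notation $o(\cdot)$ refers to $N\to\infty$, uniformly in $k$ and $\gamma$, and in $L^2$ for random variables. Theorem~\ref{thm:main} gives $\E\theta_k^2\le C/N$.

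\medskip\noindent\textbf{Linearisation.} Let $f$ be a fixed continuous function with $|f|_1<\infty$. We claim that
\[
D_k(Q_kf)=D_k(Qf)+o(N^{-1/2}).
\]
Indeed, $|D_k(Q_kf-Q_{\theta_k}f)|\le C\min\{\Delta_k,1\}T_k$ on $\Omega_k$, and $\Omega_k^c$ contributes $\mathcal O(N^{-3/2})$ as in \eqref{eq:ell}. Moreover, $|Q_{\theta_k}f-Qf|_2\le C\min\{|\theta_k|,1\}$, and \eqref{eq:track} applies to this $\cF_{k-1}$-measurable function after normalisation. Both minima tend to zero in $L^4$, so H\"older's inequality proves the claim.

In the same way, Lemma~\ref{lem:poisson} gives $p_k=D_k(u)+o(N^{-1/2})$ and $\zeta_{k+1}=\cE_{k+1}(u)+o(N^{-1/2})$. If $\pi(f)=0$, then $\eta_k(f)\to0$ in $L^4$. Thus \eqref{eq:expand} gives, up to errors $o(N^{-1/2})$ and for fixed $n\le k$,
\begin{equation}\label{eq:linear}
\begin{gathered}
\nu_k-1=D_k(Q1-1)+\cE_{k+1}(1),\qquad p_{k+1}=D_k(Qu)+\cE_{k+1}(u),\\
D_k(f)=\sum_{j<n}\cE_{k-j}(Q^jf)+D_{k-n}(Q^nf)\quad\text{if }\pi(f)=0 .
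\end{gathered}
\end{equation}
The last term has $L^2$ norm at most $C\rho^nN^{-1/2}|f|_1$.

Direct calculation gives $G(x,x')=e^{h(x^2-x'^2)/4}$ and
\[
\chi(x'):=\int M(x',x)G(x,x')\,\md x=(1-h^2)^{-1/2}\exp\Big(-\frac{h^2x'^2}{2(1+h)}\Big).
\]
Let $f,g$ be continuous, with finite $|\cdot|_1$ norms. The two terms of \eqref{eq:split} are orthogonal, so
\[
N\,\E[\cE_{k+1}(f)\cE_{k+1}(g)]=\E\,\eta_k(c_{\theta_k,\theta_{k+1}})+\E\big[\nu_k^2\big(\hat\eta(fg)-\hat\eta(f)\hat\eta(g)\big)\big].
\]
Here $c_{\theta,\theta'}(x)$ is the covariance of $G_{\theta,\theta'}(x,\cdot)f$ and $G_{\theta,\theta'}(x,\cdot)g$ under $M_\theta(x,\cdot)$. By Lemma~\ref{lem:onestep}, it is jointly continuous and has bounded $|\cdot|_2$ norm for $|\theta|,|\theta'|\le1$. Hence it tends to $c_{0,0}$ in $|\cdot|_3$ as $(\theta,\theta')\to0$. Both integrands are uniformly integrable by \eqref{eq:moment}. They converge in probability by \eqref{eq:track}, since $\hat\eta$ is a conditional mean of $\eta_{k+1}$. Using \eqref{eq:reverse}, the limit is
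\[
\Gamma(f,g)=\big[\pi(\chi fg)-\pi(Qf\,Qg)\big]+\big[\pi(fg)-\pi(f)\pi(g)\big].
\]
Each bracket is a covariance form, and $|\Gamma(f,g)|\le C|f|_1|g|_1$. In particular,
\begin{equation}\label{eq:var}
N\,\E\zeta_{k+1}^2=\Gamma(u,u)+o(1),\qquad\Gamma(u,u)\ge\pi(u^2)>0 .
\end{equation}
Local errors at different times are orthogonal. Using \eqref{eq:linear} and then letting $n\to\infty$, we obtain
\begin{equation}\label{eq:bias}
\limsup_{k\to\infty}\big|N\,\E[(\nu_k-1)p_{k+1}]-\sigma\big|=o(1),
\end{equation}
where
\begin{align*}
\sigma&=\Gamma(1,u)+\sum_{j\ge0}\Gamma(Q^{j+1}1-Q^j1,Q^{j+1}u)\\
&=\sum_{n\ge0}\Gamma(Q^n1,Q^nH)=\sum_{n\ge0}\sigma_n,\qquad\sigma_n=\pi(\chi\,Q^n1\,Q^nH).
\end{align*}
The second equality is summation by parts. In the third, the terms not involving $\chi$ telescope to $\pi(H)=0$.

\medskip\noindent\textbf{The coefficient $\sigma$ is not zero.} Let $(\mathsf X_n)$ be the chain with kernel $M$ started from $\pi$. Its variances satisfy $v_0=1$ and $v_{n+1}=(1-h)^2v_n+2h$, so they increase to $1/(1-h/2)<2$. By \eqref{eq:reverse}, $Q^n1$ is the density of $\mathcal N(0,v_n)$ with respect to $\pi$, and
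\[
\sigma_n=\frac{\E\big[H(\mathsf X_0)e^{t_n\mathsf X_n^2/2}\big]}{\sqrt{(1-h^2)v_n}},\qquad t_n=1-\frac1{v_n}-\frac{h^2}{1+h}.
\]
Note that $t_nv_n<1$. Under the law tilted by $e^{t_n\mathsf X_n^2/2}$, the variable $\mathsf X_0$ is centred Gaussian with variance $1+(1-h)^{2n}t_n/(1-t_nv_n)$. Therefore
\[
\sigma_n=\frac{e^{-1/2}}{10\sqrt{(1-h^2)v_n(1-t_nv_n)}}\Big[\exp\Big(-\frac{(1-h)^{2n}t_n}{2(1-t_nv_n)}\Big)-1\Big].
\]
For $n\ge1$ we have $v_n\ge1+h^2$, so $t_n>0$ and $\sigma_n<0$. For fixed $n$, $t_n=(n-1)h^2+\mathcal O(h^3)$. Thus
\[
\sigma\le\sigma_0+\sigma_3=-e^{-1/2}h^2/20+\mathcal O(h^3),
\]
which is negative for small $h$.

\medskip\noindent\textbf{The two regimes.} Let $\Upsilon=\limsup_k\E\vartheta_k^2$, which is finite. Square \eqref{eq:shift}, and use $|V'(\vartheta)|\le2|\vartheta|$ and $\E[\zeta_{k+1}\mid\cF_k]=0$. This gives
\[
\E\vartheta_{k+1}^2\ge(1-5\gamma)\E\vartheta_k^2+\tfrac12\gamma^2\E\zeta_{k+1}^2-(\gamma+2\gamma^2)\E\varrho_k^2 .
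\]
Averaging over $k$ and using \eqref{eq:var}, we get $5\Upsilon\ge c\gamma/N-C(\gamma^2/N+1/N^2)$ for large $N$. So there are $A_*\ge1$ and $\gamma_*>0$ such that $\Upsilon\ge c'\gamma/N$ whenever $A_*/N\le\gamma\le\gamma_*$.

Suppose instead that $\gamma\le A_*/N$. The last two terms of $\varrho_k$ vanish, so $\varrho_k=-(\nu_k-1)p_{k+1}+o(1/N)$ by \eqref{eq:ell}. Since $\E\vartheta_k$ is bounded, \eqref{eq:shift} shows that the Ces\`aro means of $\E V'(\vartheta_k)+\E\varrho_k$ tend to zero. By \eqref{eq:bias}, $\limsup_k|\E V'(\vartheta_k)|\ge|\sigma|/(2N)$ for large $N$. Hence $\Upsilon\ge\sigma^2/(16N^2)$.

In both regimes, $\Upsilon\ge c''(\gamma/N+1/N^2)$. Finally, $\E\theta_k^2\ge\frac12\E\vartheta_k^2-C\gamma^2/N$ and $V(\theta)-V_\star\ge\theta^2/4$. Decreasing $\gamma_*$ if necessary completes the proof.\qed

\end{document}
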